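\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{The numerical cost of the Gibbs predictor for Gaussian ARMA processes:
exact rates and a superpolynomial lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sanchez-Perez approximates the Gibbs predictor of a time series by averaging $n$
steps of an independence sampler over stable linear predictors. For Gaussian
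autoregressions he shows that a number of steps exponential in the sample size $T$
preserves an oracle bound. We study what this algorithm really needs on Gaussian
ARMA processes under the absolute loss. For an autoregression of order $d\geq2$, a
fixed $\alpha>0$, $n\geq T^{\alpha}$ and a learning rate
$\eta\in[T^{\alpha},T^{1-\alpha}]$, the excess risk is of exact order
$T^{-1}+\min\{n^{-2/d},\eta^{d/2-1}/n\}$. With the original learning rate the oracle
bound therefore costs about $T^{d/4}$ steps, and for $d\geq3$ more observations can
increase the risk by a power of $n$. A smaller learning rate brings the exponent
$d/4$ arbitrarily close to $1/2$. In contrast, as soon as the process has a moving
average part, the cost is at least $\exp(c\log^{2}T)$ for every $\eta\geq T^{\alpha}$.
For a variant of the prior we extend this to every $\eta\geq\log T$, with the optimal
constant when the moving average zeros have modulus larger than $\rme^{1/4}$. A flat
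prior and a logarithmic learning rate, with constants depending on the process,
restore a polynomial cost.
\end{abstract}

\section{Introduction}
Our aim is to find how many simulations are needed to forecast a stationary time
series by exponential weighting. The Gibbs predictor satisfies oracle inequalities
under weak dependence (see \cite{AW} and \cite{ALW}), but it is an integral, and what
is used in practice is a Markov chain Monte Carlo approximation.

Sanchez-Perez \cite{SP} combined such an inequality with the bounds of \cite{LN}. With
$T$ observations and the learning rate $\eta_{T}=T^{1/2}/(4\log T)$, his approximation
has an excess risk $O(T^{-1/2}\log^{3}T)$ once the number $n$ of iterations passes an
explicit threshold. His concrete algorithm is an independence sampler whose proposals
are random stable filters of random order. For a Gaussian autoregression of variance
$\gamma_{0}$ his threshold grows like $\exp(\gamma_{0}T/16)$. He suggests that this may
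be pessimistic, and notes that in his experiments the risk at a fixed $n$ does not
increase with $T$.

We show how far the threshold can be lowered. For an autoregression of order $d\geq2$
we obtain matching upper and lower bounds on the risk, jointly in $T$, $n$ and the
learning rate $\eta$, in a polynomial range (Theorem~\ref{th:AR}). The true threshold
is a power of $T$, whose exponent can be made almost independent of $d$ by decreasing
$\eta$. Our main lower bound says that among Gaussian ARMA processes this is special
to autoregressions. With any moving average part, for example
$X_{t}=\xi_{t}-\xi_{t-1}/2$, the threshold is at least $T^{c\log T}$ for every
$\eta\geq T^{\alpha}$ (Theorem~\ref{th:MA}). If proposals of large norm are redrawn
instead of contracted, the same holds for every $\eta\geq\log T$, and in this example
the best threshold is $T^{(1/16+o(1))\log_{2}T}$ (Theorem~\ref{th:sharp}). Changing
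both the prior and the learning rate removes the obstruction (Theorem~\ref{th:flat}).

The convergence of the independence sampler in total variation is known exactly (see
\cite{MT} and \cite{Wang}). The number of draws needed to approximate a target is
related to the exponential of a relative entropy in \cite{CD} for importance sampling
and in \cite{Brown} for the independence sampler. Lower bounds of this type do not
bound the prediction risk, since an average can predict well while the chain is far
from equilibrium. The work closest to Theorem~\ref{th:AR} is that of Dragomir, Portier
and Priser \cite{DPP}. They minimise a smooth function of $d$ variables by computing a
Gibbs mean through importance sampling, and prove an upper bound which beats the rate
$n^{-2/d}$ of random search when $d\geq3$. The usual balance there is between a squared
bias $\eta^{-2}$ and a variance $\eta^{d/2-1}/n$, as in approximate Bayesian
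computation \cite{BVW}. In our model a symmetry cancels this bias. The benefit of
symmetry was observed in \cite{Meunier} for the average of the best points of a uniform
sample. What we add is a two-sided analysis of the Markov chain, before and after
mixing, and the lower bounds for processes of infinite autoregressive order.

Section~\ref{sec:problem} describes the processes and the priors, and
Section~\ref{sec:approx} the algorithm and its cost. Autoregressions are treated in
Section~\ref{sec:AR} and the other ARMA processes in Section~\ref{sec:MA}.
Section~\ref{sec:discussion} discusses the scope of the results. The theorems are
proved in Section~\ref{sec:proofs}.

A filter is a summable sequence $\theta=(\theta_{j})_{j\geq1}$. Its order $d(\theta)$
is the index of its last nonzero term, with $d(0)=1$, and $\R^{k}$ is identified with
the filters of order at most $k$. We write $\theta_{1:k}$ for the first $k$ terms,
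$\theta_{>k}$ for the others, and $\theta(z)=1-\sum_{j}\theta_{j}z^{j}$. The Euclidean
norm is $\|\cdot\|$, its closed balls are $B(\theta,x)$, and $\|\cdot\|_{1}$ is the
$1$-norm. The integral of $f$ against a measure $\nu$ is $\nu[f]$. The relation
$u\asymp v$ means that $u/v$ stays between two positive constants.

\section{Problem statement and main assumptions}\label{sec:problem}
We observe $X_{1},\dots,X_{T}$ from a fixed process of the following kind.
\begin{itemize}
\item[\textbf{(M)}] $X$ is the stationary solution of
$\sum_{j}a_{j}X_{t-j}=\sigma\sum_{j}b_{j}\xi_{t-j}$, where $\sigma>0$ and the $\xi_{t}$
are independent standard Gaussian variables. The real polynomials
$a(z)=\sum_{j}a_{j}z^{j}$ and $b(z)=\sum_{j}b_{j}z^{j}$ satisfy $a(0)=b(0)=1$, have no
common zero, and have no zero in the closed unit disc.
\end{itemize}
Such a process is a Causal Bernoulli Shift in the sense of \cite{SP}. Its optimal
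filter $\theta^{*}$ is given by $\theta^{*}(z)=a(z)/b(z)$. We write
$h=\theta-\theta^{*}$. If $\Gamma$ is the covariance operator of $X$, the risk of the
linear predictor with filter $\theta$ is
\[
R(\theta)=\EE\Big|X_{t}-\sum_{j\geq1}\theta_{j}X_{t-j}\Big|
=(2/\pi)^{1/2}\big(\sigma^{2}+h'\Gamma h\big)^{1/2}.
\]
The spectral density is bounded away from zero and infinity. The excess risk is thus
a convex and even function of $h$, and
\begin{equation}\label{eq:excess}
\Delta(\theta):=R(\theta)-R(\theta^{*})\asymp\varphi(\|h\|),\qquad
\varphi(x)=\min\{x,x^{2}\}.
\end{equation}

Let $s_{k}$ be the set of stable filters in $\R^{k}$, those for which $\theta(z)\neq0$
when $|z|<1$. As in the cost computation of \cite[Section 5.1]{SP}, we set
\[
d_{T}=\lfloor\log T\rfloor,\qquad L_{T}=\log T-1,\qquad
\Theta_{T}=\{\theta\in s_{d_{T}}:\|\theta\|_{1}\leq L_{T}\}.
\]
Fix summable weights $c_{k}>0$ with $\log c_{k}=o(k^{2})$. The choices $k^{-2}$ and
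$\rme^{-k}$ of \cite{SP} are allowed. To sample from the prior $\pi_{T}$ on
$\Theta_{T}$, draw $k\leq d_{T}$ with probability proportional to $c_{k}$, draw
$\vartheta$ uniformly in $s_{k}$, and return $\vartheta$ if
$\|\vartheta\|_{1}\leq L_{T}$. Otherwise apply one of two rules.
\begin{itemize}
\item[\textbf{(P-c)}] Contraction: return $(\lambda^{j}\vartheta_{j})_{j\geq1}$ with
$\lambda=L_{T}/\|\vartheta\|_{1}$.
\item[\textbf{(P-r)}] Rejection: start again with a new $k$ and a new $\vartheta$.
\end{itemize}
The prior of \cite{SP} is (P-c).

\section{Stochastic approximation}\label{sec:approx}
\subsection{Gibbs predictor and independence sampler}
The empirical risk is
\[
r_{T}(\theta)=\frac{1}{T-d(\theta)}\sum_{t=d(\theta)+1}^{T}
\Big|X_{t}-\sum_{j}\theta_{j}X_{t-j}\Big|.
\]
For $\eta>0$, let $G$ be the probability measure proportional to
$\exp(-\eta r_{T})\pi_{T}$. The Gibbs predictor is the linear predictor whose filter is
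the mean $\hat\theta$ of $G$.

To approximate it, take independent variables $Y_{i}\sim\pi_{T}$ and $U_{i}$ uniform on
$(0,1)$, $i\geq1$. Start from $\theta^{(0)}=0$. Put $\theta^{(i)}=Y_{i}$ if
\[
U_{i}\leq\exp\big(\eta r_{T}(\theta^{(i-1)})-\eta r_{T}(Y_{i})\big),
\]
and $\theta^{(i)}=\theta^{(i-1)}$ otherwise. The output is
$\bar\theta_{n}=n^{-1}\sum_{i=0}^{n-1}\theta^{(i)}$. This is Algorithm 2 of \cite{SP}.

\subsection{Numerical cost}
Put $v_{T}=T^{-1/2}\log^{3}T$, and fix $\varepsilon\in(0,1)$ and a constant $E\geq2$.
\begin{definition}
The numerical cost $\cN_{T}(\eta)$ is the least integer $N$ such that, for every
$n\geq N$,
\begin{equation}\label{eq:oracle}
R(\bar\theta_{n})\leq\inf_{\Theta_{T}}R+Ev_{T}
\end{equation}
with probability at least $1-\varepsilon$ over the observations and the chain. It is
infinite if there is no such $N$.
\end{definition}
At a fixed $\varepsilon$, the conclusion of \cite[Theorem 4.1]{SP} implies
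(\ref{eq:oracle}) for some $E$. Hence no improvement of the threshold
$M(T,\varepsilon)$ in that theorem can go below $\cN_{T}(\eta_{T})$, up to rounding.

\section{Application to the autoregressive process}\label{sec:AR}
\begin{theorem}\label{th:AR}
Suppose that (M) holds with $b=1$ and $a$ of degree $d\geq2$, and use either prior. Put
\[
\psi=\min\Big\{n^{-2/d},\ \frac{\eta^{d/2-1}}{n}\Big\}.
\]
For all $\alpha\in(0,1/2)$ and $\epsilon>0$ there is $C$ such that, for $T$ large
enough, all $n\geq T^{\alpha}$ and all $\eta\in[T^{\alpha},T^{1-\alpha}]$, with
probability at least $1-\epsilon$,
\begin{gather}
\frac{1}{CT}\leq\Delta(\hat\theta)\leq\frac{C}{T},\qquad
\frac{\psi}{C}\leq\|\bar\theta_{n}-\hat\theta\|^{2}\leq C\psi,\label{eq:two}\\
\frac{1}{C}\Big(\frac1T+\psi\Big)\leq\Delta(\bar\theta_{n})
\leq C\Big(\frac1T+\psi\Big).\label{eq:total}
\end{gather}
\end{theorem}
The proof is in Section~\ref{sec:proofAR}. The two terms of $\psi$ meet at
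$n=\eta^{d/2}$. Before that time the average is only as good as the best proposal seen
so far. After it the chain regenerates and averaging takes effect.

Here $\theta^{*}\in\Theta_{T}$ for large $T$. Moreover $\psi\leq y$ if and only if
$n\geq\min\{y^{-d/2},\eta^{d/2-1}/y\}$. Applying (\ref{eq:total}) with
$\epsilon<\min\{\varepsilon,1-\varepsilon\}$, and with $y$ a small or a large multiple
of $v_{T}$, gives the cost.
\begin{corollary}\label{cor:cost}
In the setting of Theorem~\ref{th:AR}, uniformly in $\eta\in[T^{\alpha},T^{1-\alpha}]$,
\[
\cN_{T}(\eta)\asymp\min\big\{v_{T}^{-d/2},\ \eta^{d/2-1}/v_{T}\big\}.
\]
In particular $\cN_{T}(\eta)$ is at least of order $1/v_{T}$ throughout this range, and
\[
\cN_{T}(\eta_{T})\asymp\frac{T^{d/4}}{\log^{3d/2}T},\qquad
\cN_{T}(T^{\alpha})\asymp\frac{T^{1/2+\alpha(d/2-1)}}{\log^{3}T}.
\]
\end{corollary}

Substituting two sample sizes in (\ref{eq:total}) shows that the monotonicity seen in
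the experiments of \cite{SP} does not persist for large budgets.
\begin{corollary}
In the setting of Theorem~\ref{th:AR}, let $d\geq3$, $\eta=\eta_{T}$ and $n\to\infty$.
In probability, $\Delta(\bar\theta_{n})$ is of exact order $n^{-4/(d+2)}$ when
$T=\lceil n^{4/(d+2)}\rceil$, and of the larger order $n^{-2/d}$ when $T=n^{2}$.
\end{corollary}
For the order $d=8$ used in those experiments, the additional observations take the
excess risk from $n^{-2/5}$ up to $n^{-1/4}$.

\section{Application to processes with a moving average part}\label{sec:MA}
\subsection{Lower bounds for the computation}
When $b$ is not constant, let $\rme^{\kappa}>1$ be the smallest modulus of its zeros,
and put $\kappa_{0}=\min\{\kappa,1/4\}$. Our first lower bound concerns the algorithm of
\cite{SP} without modification.

\begin{theorem}\label{th:MA}
Suppose that (M) holds and that $b$ is not constant.
\begin{itemize}
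\item[(i)] Under (P-c), for every $\alpha>0$ there is $c>0$ such that, for $T$ large
enough, $\cN_{T}(\eta)\geq\exp(c\log^{2}T)$ for all $\eta\geq T^{\alpha}$.
\item[(ii)] If $\kappa>1/4$, then under either prior
$\log\cN_{T}(\eta_{T})\leq(1+o(1))\log^{2}T/(16\kappa)$.
\end{itemize}
\end{theorem}

Under (P-r) we can identify the risk on the logarithmic scale, even for very small
learning rates.

\begin{theorem}\label{th:sharp}
Suppose that (M) holds, that $b$ is not constant, and use (P-r). Let $n\geq T$ and
$\eta\geq\log T$ depend on $T$, and put
\[
s=\min\big\{\tfrac12\log\eta,\ (\kappa\log n)^{1/2}\big\}.
\]
If $\limsup s/\log T<\kappa_{0}$, then $s^{-1}\log\Delta(\bar\theta_{n})\to-2$ in
probability. Consequently
\begin{equation}\label{eq:sharp}
\inf_{\eta\geq\log T}\log\cN_{T}(\eta)\geq
\Big(\frac{\kappa_{0}^{2}}{\kappa}-o(1)\Big)\log^{2}T .
\end{equation}
If $\kappa>1/4$, the constant equals $1/(16\kappa)$ and is attained at $\eta=\eta_{T}$.
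\end{theorem}

The reason is the following. A precision $\rme^{-s}$ requires filters of order about
$s/\kappa$. The chain spends time at that order only if $\eta$ is large enough to tell
it from the lower ones. It must then hit a ball of radius about $\rme^{-s}$ in
dimension $s/\kappa$, which takes about $\exp(s^{2}/\kappa)$ proposals. Averaging does
not help, because an average of short filters is short.

\subsection{A flat prior}
The same sampler has a polynomial cost if the order is not randomised and the learning
rate is logarithmic. The filters below need not be stable, but they still satisfy
$\|\theta\|_{1}\leq L_{T}$ for large $T$.

\begin{theorem}\label{th:flat}
Suppose that (M) holds. Let $\pi_{T}$ be uniform on $B(0,r)\cap\R^{d_{T}}$, where
$r\geq\|\theta^{*}\|+2$ is fixed. Let $\eta=K\log T$, where $K$ is a large enough
constant depending on $r$ and on the process. There is $C$ such that, with probability
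tending to one uniformly in $n\geq T^{C}$,
\[
R(\bar\theta_{n})\leq\min_{\R^{d_{T}}}R+\frac{\log^{C}T}{T}.
\]
In particular (\ref{eq:oracle}) is reached at a polynomial cost.
\end{theorem}

\section{Discussion}\label{sec:discussion}
The exponential threshold of \cite{SP} can be replaced by a power of $T$ for the
autoregressions of Theorem~\ref{th:AR}, and it cannot for any Gaussian ARMA process
with a moving average part. The learning rate $\eta_{T}$ and the prior on the order
are both natural in a PAC-Bayesian bound. Such a bound controls the average risk of
the sampled filters. The risk of their average can be much smaller, and
Corollary~\ref{cor:cost} and Theorem~\ref{th:flat} exploit this difference.

Our lower bounds are about this sampler. They do not say that ARMA processes are hard
to forecast by other methods. The gain from a small learning rate relies on the
symmetry of the risk and on a locally flat prior, and we do not claim it for general
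Causal Bernoulli Shifts. Under (P-c) we have not found the best constant in
Theorem~\ref{th:MA}(i), nor treated learning rates below every power of $T$.

\section{Technical proofs}\label{sec:proofs}
Throughout, $T$ is large. The letters $c$ and $C$ denote positive constants that do not
depend on $T$, $n$, $\eta$ or the observations, and $\Lambda$ denotes a quantity of the
form $\log^{C}T$. All three may change from line to line. Every filter visited by the
chain satisfies $\|h\|\leq2\log T$. Since $\theta^{*}(z)$ is bounded away from zero on
the unit disc, any filter of finite order with $\|h\|_{1}$ small enough is stable.

\subsection{Preliminary lemmas}
\begin{lemma}[Empirical risk]\label{lem:emp}
There are a random variable $r^{*}$, a random sequence $Z$ and events $\Omega_{T}$ of
probability tending to one with the following properties. On $\Omega_{T}$, the function
$D=r_{T}-r^{*}$ satisfies, for all $\theta\in\R^{d_{T}}$ with
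$\|\theta\|_{1}\leq\log T$,
\begin{equation}\label{eq:expansion}
|D(\theta)-\Delta(\theta)+h'Z|\leq\Lambda\big(\|h\|^{3/2}T^{-1/2}+T^{-1}\big),
\qquad|h'Z|\leq\Lambda\|h\|T^{-1/2},
\end{equation}
and consequently
\begin{equation}\label{eq:compare}
|D-\Delta|\leq\Lambda T^{-1/2},\qquad
\Delta/2-\Lambda/T\leq D\leq2\Delta+\Lambda/T .
\end{equation}
For fixed $k$, $T^{1/2}Z_{1:k}$ converges in law to a nondegenerate Gaussian vector.
\end{lemma}

\begin{proof}
Averages are taken over $d_{T}<t\leq T$. Let $r^{*}$ be the average of
$\sigma|\xi_{t}|$ and $Z_{j}$ that of $\sign(\xi_{t})X_{t-j}$. The latter are stationary
ergodic martingale differences, so the last assertion is the central limit theorem of
\cite{Bill}. Also $\EE(u'Z)^{2}\leq C\|u\|^{2}/T$ for each fixed filter $u$. Apply this
to the first $d_{T}$ coordinate vectors and to $\theta^{*}_{>d_{T}}=-h_{>d_{T}}$.
Markov's inequality gives the second bound in (\ref{eq:expansion}).

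We may assume that $|X_{t}|\leq\log T$ for $1\leq t\leq T$. Using the range
$d_{T}<t\leq T$ in $r_{T}(\theta)$ then changes it by at most $\Lambda/T$. Put
$V_{t}=\sum_{j}h_{j}X_{t-j}$, so that the prediction error is $\sigma\xi_{t}-V_{t}$. As
in \cite{Knight}, write
\[
|e-v|-|e|=-v\sign(e)+\chi(e,v),\qquad0\leq\chi(e,v)\leq2|v|\1\{|e|\leq|v|\}.
\]
The function $\chi$ is $2$-Lipschitz in $v$, and
$\EE\chi(\sigma\xi_{t},V_{t})=\Delta(\theta)$. It remains to bound the fluctuation of
the average of $\chi(\sigma\xi_{t},V_{t})$.

The coefficient of $\xi_{t-i}$ in $V_{t}$ is at most $C\rme^{-c(i-d_{T})}\log T$ in
absolute value, uniformly in $\theta$. Keep only the terms
$i\leq q=\lceil\log^{2}T\rceil$. With probability tending to one, this changes the
average and its mean by at most $T^{-2}$ for all $\theta$. The truncated $V_{t}$ is
centred Gaussian, independent of $\xi_{t}$, with variance at most $C\|h\|^{2}$. Thus
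$\EE\chi^{p}\leq p!\,C^{p}\|h\|^{p+1}$ for $p\geq2$. Terms whose indices are congruent
modulo $q+1$ are independent. By Bernstein's inequality in each class, the fluctuation
at a given $\theta$ is at most
\[
C\big(\|h\|^{3}q\log^{3}T/T\big)^{1/2}+C\|h\|q\log^{3}T/T
\]
outside an event of probability $2(q+1)\exp(-\log^{3}T)$. Take a union bound over a
$T^{-2}$-net for the $1$-norm, which has $\exp(O(\log^{2}T))$ points. The untruncated
average and its mean are $\Lambda$-Lipschitz in $\theta$, so (\ref{eq:expansion})
follows. It implies $|D-\Delta|\leq\Lambda(\|h\|T^{-1/2}+T^{-1})$, and
(\ref{eq:excess}) then gives (\ref{eq:compare}).
\end{proof}

From now on we work on $\Omega_{T}$, and $\PP$ and $\EE$ are conditional on the process.
Neither $G$ nor the chain changes when $r_{T}$ is replaced by $D$.

Write $\pi_{T}=\pi^{\flat}+\pi^{\sharp}$, where $\pi^{\sharp}$ is the contribution of the
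contracted draws. Under (P-r), $\pi^{\sharp}=0$. The volume recursion below is
classical \cite{Fam}, and so is the use of resultants in computing volumes of sets of
stable polynomials (see \cite{AP}).

\begin{lemma}[Small balls of the prior]\label{lem:prior}\leavevmode
\begin{itemize}
\item[(i)] The part of $\pi^{\flat}$ of order $k\leq d_{T}$ has a constant density
$p_{k}$ on $s_{k}\cap\Theta_{T}$, with $c\,c_{k}2^{-k}\leq p_{k}\leq Ck^{k/2}$. It gives
mass at most $C(5x)^{k}$ to any ball of radius $x$.
\item[(ii)] Let $m\in[2,d_{T}]$ be even and $x,\lambda_{0}\in(0,1]$. Under (P-c), the
probability that a draw has order at least $m$, is contracted with
$\lambda\geq\lambda_{0}$, and lands in a given ball of radius $x$ is at most
\[
\frac2x\Big(4x\,\lambda_{0}^{-m-2}\,(\rme d_{T}/m)^{m}\log^{4}T\Big)^{m}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $J$ reverse the coordinates of $\R^{k-1}$. The Levinson--Durbin map
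$(\vartheta,u)\mapsto(\vartheta-uJ\vartheta,u)$ is a bijection from
$s_{k-1}\times(-1,1)$ to $s_{k}$, up to null sets. Its Jacobian is $\det(I-uJ)$, so with
$\vol(s_{0})=1$,
\begin{equation}\label{eq:vol}
\frac{\vol(s_{k})}{\vol(s_{k-1})}
=\int_{-1}^{1}(1-u^{2})^{\lfloor(k-1)/2\rfloor}\,\mathrm{d}u\in[k^{-1/2},2].
\end{equation}
For the lower bound, the integrand is at least $1/2$ when $|u|\leq k^{-1/2}$. Draws of
order one are never rejected, so the normalisation in (P-r) costs a bounded factor.
This bounds $p_{k}$. The unit ball of $\R^{k}$ has volume at most
$(2\pi\rme/k)^{k/2}$, which gives the last claim.

(ii) Fix $k\in[m,d_{T}]$ and a Borel set $H\subseteq\R^{m}$. Since $m$ is even, almost
every $\vartheta\in s_{k}$ factors as $\vartheta(z)=P(z)Q(z)$, with $P$ and $Q$ real and
stable, of degrees $m$ and $k-m$, and with constant term one. Let $|Q|$ be the sum of
the absolute values of the coefficients of $Q$. The Jacobian of $(P,Q)\mapsto PQ$ is, up
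to sign, the resultant of the two reversed polynomials. These are monic with zeros in
the closed unit disc, so the Jacobian is at most $|Q|^{m}$ in absolute value.

The coefficients of $1/P$ are dominated by those of $(1-z)^{-m}$. If
$\|\vartheta\|_{1}\leq L_{T}/\lambda_{0}$, the identity $Q=\vartheta(z)/P$ therefore gives
$|Q|\leq\binom km\lambda_{0}^{-1}\log T$. For fixed $Q$, the map from the coefficients of
$P$ to $\vartheta_{1:m}$ is affine and triangular, and it preserves volume. By the area
formula and (\ref{eq:vol}), a uniform $\vartheta\in s_{k}$ satisfies
\begin{equation}\label{eq:marginal}
\PP\big(\vartheta_{1:m}\in H,\ \|\vartheta\|_{1}\leq L_{T}/\lambda_{0}\big)
\leq\vol(H)\Big(k^{1/2}\binom km\lambda_{0}^{-1}\log T\Big)^{m}.
\end{equation}

Let $w$ be the centre of the ball. We may assume $|w_{j}|\leq\log T$ for all $j$, as
otherwise the ball misses $\Theta_{T}$. On the event in the statement,
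$\|\vartheta\|_{1}\leq L_{T}/\lambda_{0}$ and $|\lambda^{j}\vartheta_{j}-w_{j}|\leq x$ for
$j\leq m$. Choose $\lambda'$ within $x$ of $\lambda$ in a fixed grid of at most $2/x$
points of $[\lambda_{0},1]$. Then
\[
|\vartheta_{j}-w_{j}(\lambda')^{-j}|\leq2x\lambda_{0}^{-m-1}\log^{2}T,\qquad j\leq m.
\]
Apply (\ref{eq:marginal}) to the union of these cubes, use
$\binom km\leq(\rme d_{T}/m)^{m}$, and average over $k$.
\end{proof}

\begin{lemma}[The sampler]\label{lem:sampler}
Let $A$ be a Borel set of filters.
\begin{itemize}
\item[(i)] Let $y<D(0)$ and $p=\pi_{T}(D\leq y)>0$. For every $i\geq0$,
\[
\PP(\theta^{(i)}\in A)\leq(1-p)^{i}+p^{-1}\pi_{T}\big[\rme^{-\eta(D-y)}\1_{A}\big].
\]
If $0\notin A$, the term $(1-p)^{i}$ can be replaced by $\pi_{T}(A)/p$.
\item[(ii)] Let $0\notin A$ and $\delta\in(0,1)$. Let $\mathcal{L}$ be the event that a
proposal with index in $((1-\delta)n,n)$ is accepted. For every filter $w$ and every
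$x>0$,
\[
\PP(\|\bar\theta_{n}-w\|\leq x)\leq\PP(\theta^{(n-1)}\notin A)+\PP(\mathcal{L})
+n\sup_{w'}\pi_{T}\big(B(w',x/\delta)\cap A\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\tau$ be the first index with $D(Y_{\tau})\leq y$. All earlier states have
$D>y$, so $Y_{\tau}$ is accepted. Given $\tau$, its law is dominated by the invariant
measure $p^{-1}\rme^{-\eta(D-y)}\pi_{T}$, and the domination persists afterwards. This
bounds $\PP(\theta^{(i)}\in A,\tau\leq i)$. Next, $\PP(\tau>i)=(1-p)^{i}$. If
$0\notin A$, we also have
$\PP(\theta^{(i)}\in A,\tau>i)\leq\sum_{l\geq1}\PP(\tau\geq l,Y_{l}\in A)=\pi_{T}(A)/p$.

(ii) Outside the first two events, the last acceptance before time $n$ occurs at some
$i\leq(1-\delta)n$, with $Y_{i}\in A$. Then
$n\bar\theta_{n}=\sum_{l<i}\theta^{(l)}+(n-i)Y_{i}$. So $\|\bar\theta_{n}-w\|\leq x$ puts
$Y_{i}$ in a ball of radius $x/\delta$ whose centre depends only on the first $i-1$
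steps. Sum over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:AR}}\label{sec:proofAR}
As $\eta\leq T^{1-\alpha}$, (\ref{eq:excess}) and (\ref{eq:compare}) give constants
$\underline c,\overline c>0$ with
\begin{equation}\label{eq:energy}
\underline c\,\eta\varphi(\|h\|)-1\leq\eta D(\theta)\leq\overline c\,\eta\|h\|^{2}+1 .
\end{equation}
Let $B_{0}=B(\theta^{*},r_{0})$, where $r_{0}\leq\min\{1,|\theta_{d}^{*}|/2\}$ is so small
that $B_{0}\cap\R^{d}\subseteq s_{d}$. By Lemma~\ref{lem:prior}(i),
\begin{equation}\label{eq:priorlow}
\pi_{T}\geq c\times\text{Lebesgue measure on }B_{0}\cap\R^{d}.
\end{equation}
Filters in $B_{0}$ have order at least $d$. A contracted draw in $B_{0}$ satisfies
$r_{0}\leq\lambda^{d}|\vartheta_{d}|\leq\lambda^{d-1}L_{T}$, so $\lambda\geq r_{0}/L_{T}$.
Its order exceeds any fixed $m$, because $\|\vartheta\|_{1}\leq2^{k}$ on $s_{k}$. By
Lemma~\ref{lem:prior}, for each fixed even $m$, every $w$ and every $x>0$,
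\begin{equation}\label{eq:priorup}
\pi^{\sharp}(B(w,x)\cap B_{0})\leq\Lambda x^{m-1},\qquad
\pi_{T}(B(w,x)\cap B_{0})\leq Cx^{d}(1+\Lambda x).
\end{equation}
The second bound also holds for $\pi_{T}(B(\theta^{*},x))$, being trivial when
$x>r_{0}$. Sum it over shells of width $\eta^{-1/2}$ and use $\Lambda\eta^{-1/2}\leq1$.
For fixed $q\geq0$ and $c>0$ we get
\begin{equation}\label{eq:laplace}
\pi_{T}\big[\|h\|^{q}\rme^{-c\eta\varphi(\|h\|)}\big]\leq C\eta^{-(d+q)/2}.
\end{equation}
With (\ref{eq:energy}) and (\ref{eq:priorlow}), this yields
\begin{equation}\label{eq:beta}
\beta:=\pi_{T}[\rme^{-\eta D-1}]\asymp\eta^{-d/2},\qquad G[\|h\|^{2}]\leq C/\eta .
\end{equation}

\paragraph{Step 1: descent of the chain.}
Put $h^{(i)}=\theta^{(i)}-\theta^{*}$ and let $\eta^{-1/2}\leq x\leq1$. We use
Lemma~\ref{lem:sampler}(i) with $A=\{\|h\|>x\}$ and $y=\overline c\,r_{1}^{2}x^{2}+1/\eta$.
The constant $r_{1}\leq r_{0}$ is chosen so small that
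$\overline c\,r_{1}^{2}\leq\underline c/4$ and $y<D(0)$. The set $\{D\leq y\}$ contains the
filters of $\Theta_{T}$ within $r_{1}x$ of $\theta^{*}$, so $p\geq cx^{d}$. On $A$,
\[
\eta(D-y)\geq\underline c\,\eta\varphi(\|h\|)/2+\underline c\,\eta x^{2}/4-2 .
\]
By (\ref{eq:laplace}), $\PP(\|h^{(i)}\|>x)\leq\rme^{-cix^{d}}+C\rme^{-c\eta x^{2}}$. For
$C$ large this also holds when $x<\eta^{-1/2}$. Integrating, and using
$\|h^{(i)}\|\leq2\log T$, we obtain for each fixed $q\geq1$
\begin{equation}\label{eq:descent}
\big(\EE\|h^{(i)}\|^{q}\big)^{1/q}\leq
C\big((i+1)^{-1/d}+\eta^{-1/2}+\rme^{-ci}\log T\big).
\end{equation}

\paragraph{Step 2: upper bound on the numerical error.}
We show that
\begin{equation}\label{eq:numup}
\EE\|\bar\theta_{n}-\hat\theta\|\leq C\psi^{1/2}.
\end{equation}
Note that $(\log T)/n\leq n^{-1/2}\leq\psi^{1/2}$. If $n\leq\eta^{d/2}$, then
$\psi=n^{-2/d}$. It suffices to average (\ref{eq:descent}), using $d\geq2$, and to recall
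that $\|\hat\theta-\theta^{*}\|\leq C\eta^{-1/2}$.

Let $n>\eta^{d/2}$, so that $\psi\asymp1/(\eta\beta n)$. We use the standard splitting of
the independence sampler (see \cite{MTY}). Call $i$ a regeneration time if
$U_{i}\leq\rme^{-\eta D(Y_{i})-1}$. Since $\eta D\geq-1$, this has probability $\beta$, and
then $Y_{i}$ has law $G$ and is accepted from every state. The kernel is thus
$\beta G+(1-\beta)P'$ with $P'$ leaving $G$ invariant. In a stationary chain, the
correlations at lag $i$ are at most $(1-\beta)^{i}$. By (\ref{eq:beta}) its average has
mean square error at most $C/(\eta\beta n)$.

Run such a chain with the same $(Y_{i},U_{i})$ as ours. The two agree from the first
regeneration on. By the Cauchy--Schwarz inequality and (\ref{eq:descent}), the expected
distance between their averages is at most
\[
\frac Cn\sum_{i\geq0}(1-\beta)^{i/2}\big((i+1)^{-1/d}+\eta^{-1/2}+\rme^{-ci}\log T\big)
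\leq\frac{C\eta^{-1/2}}{\beta n}+\frac{C\log T}{n}.
\]
As $\beta n\geq c$, this proves (\ref{eq:numup}).

\paragraph{Step 3: lower bound on the numerical error.}
We show that for every $\epsilon>0$ there is $c_{\epsilon}>0$ such that
\begin{equation}\label{eq:anti}
\sup_{w}\PP\big(\|\bar\theta_{n}-w\|\leq c_{\epsilon}\psi^{1/2}\big)\leq\epsilon .
\end{equation}
In this step $c$ and $C$ do not depend on the parameters $\delta$ and $M$.

Suppose first that $n\geq M\eta^{d/2}$ with $M$ large. Condition on the regeneration
times. They cut the path into independent segments. Call a segment good if it runs
from one regeneration to just before the next, ends before time $n$, and has length
$l\in[1/\beta,2/\beta]$. The gaps between regenerations are independent and geometric. By
Chebyshev's inequality there are at least $c\beta n$ good segments, except with
probability $C/(\beta n)$.

The first state of a good segment has law $G$. By (\ref{eq:energy}), (\ref{eq:priorlow})
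and (\ref{eq:beta}), $G$ gives mass at least $c$ to each of the two sets
$\{\|h\|\leq\eta^{-1/2},\ \pm h_{1}\geq\eta^{-1/2}/2\}$. From a state $\theta$ in these
sets, a step conditioned not to regenerate is accepted with probability at most
$\rme^{\eta D(\theta)+1}\beta/(1-\beta)\leq C\beta$. So the chain stays at $\theta$ during
the whole segment with probability at least $c$.

For a real random variable $S$ put $Q(S;\ell)=\sup_{u}\PP(u\leq S\leq u+\ell)$. We have
shown that the sum $S$ of the first coordinates over a good segment satisfies
$Q(S;\ell)\leq1-c$ with $\ell=\eta^{-1/2}/(2\beta)$. The Kolmogorov--Rogozin inequality
\cite[Chapter III]{Petrov} states that if $S_{1},\dots,S_{m}$ are independent with
$Q(S_{j};\ell)\leq1-c$, then
\[
Q(S_{1}+\dots+S_{m};\ell')\leq\frac{C\ell'}{\ell\,(cm)^{1/2}}\qquad
\text{for all }\ell'\geq\ell .
\]
Adding the other segments cannot increase $Q$. Take $\ell'=\delta\ell(\beta n)^{1/2}$. If
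$\delta(\beta n)^{1/2}\geq1$, we get
\[
\sup_{w}\PP\big(\|\bar\theta_{n}-w\|\leq\tfrac{\delta}{4}(\eta\beta n)^{-1/2}\big)
\leq C\delta+\frac{C}{\beta n}.
\]
Choose $\delta$ small and then $M$ large to obtain (\ref{eq:anti}).

Keep this $M$ and suppose that $n<M\eta^{d/2}$. Given a state $\theta$, put
$x=C(\|h\|+\eta^{-1/2})$ with $C$ so large that
$\underline c\,\eta x^{2}/2\geq\overline c\,\eta\|h\|^{2}+2$. If $x\leq1$, then by
(\ref{eq:energy}) a proposal at distance $x'>x$ from $\theta^{*}$ is accepted with
probability at most $\exp(-\underline c\,\eta\varphi(x')/2)$. By (\ref{eq:priorup}) and
(\ref{eq:laplace}), the acceptance probability from $\theta$ is at most
$Cx^{d}(1+\Lambda x)$. This is trivially true when $x>1$. By (\ref{eq:descent}) with
$q=d$ and $q=d+1$, each step $i\geq n/2$ is therefore an acceptance with probability at
most $C(1+M)/n$.

Apply Lemma~\ref{lem:sampler}(ii) with $A=B_{0}$, a new $\delta\leq1/4$, and the radius
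$\delta^{2}n^{-1/d}$. By (\ref{eq:descent}) and (\ref{eq:priorup}), the resulting bound is
$o(1)+C(1+M)\delta+C\delta^{d}$. Since $\psi^{1/2}\leq n^{-1/d}$, a small $\delta$ gives
(\ref{eq:anti}).

\paragraph{Step 4: the exact predictor.}
Put $x=\eta^{-1/2}\log T$. By (\ref{eq:energy}) and (\ref{eq:beta}), $G$ gives mass
$O(1/T)$ to the complement of $B(\theta^{*},x)$. By (\ref{eq:priorup}) with $m$ large, the
part of $G$ that comes from $\pi^{\sharp}$ inside this ball has mass $O(1/T)$ too.
Removing both parts changes the mean by $o(T^{-1/2})$.

Let $G_{0}$ be the probability measure proportional to $\rme^{-\eta\Delta}\pi^{\flat}$ on
$B(\theta^{*},x)$. Since $d_{T}^{1/2}x\to0$, we have
$B(\theta^{*},x)\cap\R^{d_{T}}\subseteq\Theta_{T}$. This ball meets only the orders
$k\geq d$, and on each of them $\pi^{\flat}$ has a constant density. As $\Delta$ is even,
$G_{0}$ is invariant under $h\mapsto-h$.

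Put $u=(\eta/T)^{1/2}\leq T^{-\alpha/2}$. On the ball, (\ref{eq:expansion}) gives
$\eta|h'Z|\leq\Lambda u$ and $\eta|D-\Delta+h'Z|\leq\Lambda u(\eta^{-1/4}+u)$. Hence
\[
\rme^{-\eta D}=\rme^{-\eta\Delta}\big(1+\eta h'Z+O(uT^{-\alpha/5})\big).
\]
Using $G_{0}[h]=0$ and $xu=T^{-1/2}\log T$, we find
\[
\hat\theta-\theta^{*}=(1+o(1))\,\eta\,G_{0}[h\,h'Z]+o(T^{-1/2}).
\]
By Lemma~\ref{lem:prior}(i), the orders $k>d$ have $G_{0}$-mass at most
$Cx^{d+1}\eta^{d/2}\leq T^{-\alpha/3}$, so they contribute $o(T^{-1/2})$. The $d\times d$
matrix $\eta\,G_{0}[hh'\1_{\R^{d}}]$ has its eigenvalues in $[c,C]$, by
(\ref{eq:priorlow}) and (\ref{eq:laplace}). Therefore
\[
c\|Z_{1:d}\|-o(T^{-1/2})\leq\|\hat\theta-\theta^{*}\|\leq C\|Z_{1:d}\|+o(T^{-1/2}).
\]
The limit law in Lemma~\ref{lem:emp} and (\ref{eq:excess}) prove the first part of
(\ref{eq:two}).

\paragraph{Step 5: conclusion.}
The second part of (\ref{eq:two}) follows from (\ref{eq:numup}) and from (\ref{eq:anti})
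with $w=\hat\theta$. The triangle inequality gives the upper bound in (\ref{eq:total}).
It also gives the lower bound when $T\psi$ is below a small enough constant. Otherwise
$1/T+\psi\leq C\psi$, and we use (\ref{eq:anti}) with $w=\theta^{*}$. \qed

\subsection{Proof of Theorem~\ref{th:MA}}
Put $\rho_{k}=\|\theta^{*}_{>k}\|$. The series $a/b$ has radius of convergence
$\rme^{\kappa}$. For large $k$ the vector $(\theta^{*}_{k+1},\dots,\theta^{*}_{k+\deg b})$
evolves by multiplication by a fixed matrix, so by the Jordan form the $k$-th root of
its norm converges. Hence
\begin{equation}\label{eq:tail}
\rho_{k}=\exp\big(-(\kappa+o(1))k\big),\qquad
\inf_{\Theta_{T}}\Delta\leq\Delta(\theta^{*}_{1:d_{T}})\leq T^{-2\kappa+o(1)}.
\end{equation}
In particular,
\begin{equation}\label{eq:necessary}
(\ref{eq:oracle})\ \text{ implies }\ \|\bar\theta_{n}-\theta^{*}\|\leq T^{-\kappa_{0}+o(1)}.
\end{equation}

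Under either prior, if $u\to\infty$ with $\limsup u/\log T<\kappa$, then
\begin{equation}\label{eq:mass}
\pi_{T}\big(B(\theta^{*},\rme^{-u})\big)\geq\exp\big(-(1+o(1))u^{2}/\kappa\big).
\end{equation}
Indeed, the least $k$ with $\rho_{k}\leq\rme^{-u}/2$ is $(1+o(1))u/\kappa\leq d_{T}$. The
cube of $\R^{k}$ with centre $\theta^{*}_{1:k}$ and side $\rme^{-u}/k$ lies in the ball and
in $\Theta_{T}$. By Lemma~\ref{lem:prior}(i) its mass is at least
$c\,c_{k}(\rme^{-u}/(2k))^{k}$.

\paragraph{Proof of (ii).}
Take $y=T^{-1/2}$ in Lemma~\ref{lem:sampler}(i). By (\ref{eq:compare}) and
(\ref{eq:mass}), $p$ is at least a deterministic number
$p_{0}=\exp(-(1+o(1))\log^{2}T/(16\kappa))$. Let $A=\{D>y+\log(T/p_{0})/\eta_{T}\}$. For
$n\geq T/p_{0}$ the expected fraction of time spent in $A$ is at most $2/T$. With
probability at least $1-2T^{-1/2}$ this fraction is at most $T^{-1/2}$. Outside $A$ we
have $\Delta\leq(1+o(1))v_{T}/(2\kappa)$ by (\ref{eq:compare}), and $\Delta\leq C\log T$
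on all of $\Theta_{T}$. By convexity,
$\Delta(\bar\theta_{n})\leq(1+o(1))v_{T}/(2\kappa)<2v_{T}$.

\paragraph{Proof of (i).}
We exhibit a deterministic $n\geq\exp(c\log^{2}T)$ at which (\ref{eq:oracle}) fails with
probability tending to one, uniformly in $\eta\geq T^{\alpha}$. We may assume
$\alpha\leq1/2$. Let $f(\mu)=\mu\log(2\rme^{\kappa+1}/\mu)$, which tends to zero with
$\mu$. Fix $\omega>0$ so small that
\[
\omega<\min\{\alpha/5,\ \kappa_{0}/16\},\qquad f(\omega/(2\kappa))\leq\kappa_{0}/4 .
\]

\emph{Choice of $n$.} Put $F(y)=\pi_{T}(\Delta\leq y)$ and $g=T^{-\alpha/2}$. By
(\ref{eq:mass}),
\begin{equation}\label{eq:Flow}
F(T^{-2\omega})\geq\exp(-2\omega^{2}\kappa^{-1}\log^{2}T).
\end{equation}
There is $y\in[T^{-2\omega},2T^{-2\omega}]$ with $F(y+g)\leq2F(y)$. Otherwise $F$ would
double at least $T^{\alpha/10}$ times, contradicting (\ref{eq:Flow}). Set
\[
A=\{\Delta\leq y+g\}\subseteq B(\theta^{*},CT^{-\omega}),\qquad
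n=\lceil\log T/F(y)\rceil .
\]

\emph{Small balls in $A$.} Fix $0<\mu\leq\omega/(2\kappa)$ and let
$m=2\lfloor\mu\log T/2\rfloor$. By (\ref{eq:tail}), every $\theta\in A$ satisfies
$\|\theta_{>m}\|\geq\rho_{m}/2$, so its order exceeds $m$. If it is a contracted draw,
then $\|\theta_{>m}\|\leq\lambda^{m}L_{T}$, so $\lambda\geq\rme^{-\kappa}/2$.
Lemma~\ref{lem:prior} now gives, for each fixed $\zeta>0$,
\begin{equation}\label{eq:smallA}
\sup_{w}\pi_{T}\big(B(w,CT^{-\zeta})\cap A\big)
\leq\exp\big(-\mu(\zeta-f(\mu)-o(1))\log^{2}T\big).
\end{equation}
Take first $\zeta=\omega$ and $\mu$ so small that $f(\mu)<\omega$. Then
$F(y)\leq\pi_{T}(A)\leq\exp(-c\log^{2}T)$, so $n\geq\exp(c\log^{2}T)$. Take next
$\zeta=\kappa_{0}/2$ and $\mu=\omega/(2\kappa)$. As $2\omega^{2}/\kappa<\mu\kappa_{0}/4$,
(\ref{eq:Flow}) and (\ref{eq:smallA}) give
\begin{equation}\label{eq:nsmall}
n\sup_{w}\pi_{T}\big(B(w,T^{-\kappa_{0}/2})\cap A\big)\to0 .
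\end{equation}

\emph{The end of the path.} Put $\delta=1/\log^{2}T$. Since $nF(y)\geq\log T$ and
$n\pi_{T}(A)\leq3\log T$, the following hold with probability tending to one:
\begin{itemize}
\item[(a)] some proposal with index at most $n/2$ has $\Delta\leq y$;
\item[(b)] at most $\log^{2}T$ proposals with index below $n$ lie in $A$, and none of
them has index above $(1-\delta)n$;
\item[(c)] $U_{i}\geq n^{-2}$ for all $i<n$.
\end{itemize}
By (c) and (\ref{eq:compare}), an accepted move increases $\Delta$ by at most
$g'=2\log n/\eta+2\Lambda T^{-1/2}$, and $g'\log^{2}T=o(g)$. Just after the proposal in
(a), the state has $\Delta\leq y+g'$, because that proposal is accepted unless the current
value of $D$ is smaller. The $l$-th proposal accepted afterwards has
$\Delta\leq y+(l+1)g'$. It thus belongs to $A$ as long as $l\leq\log^{2}T+1$. By (b), there
are at most $\log^{2}T$ such acceptances before time $n$. So the chain stays in $A$ until
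time $n-1$, and it accepts no proposal with index in $((1-\delta)n,n)$.

Lemma~\ref{lem:sampler}(ii) and (\ref{eq:nsmall}) give
$\PP(\|\bar\theta_{n}-\theta^{*}\|\leq\delta T^{-\kappa_{0}/2})\to0$. We conclude by
(\ref{eq:necessary}). \qed

\subsection{Proof of Theorem~\ref{th:sharp}}
The assumptions give $s\to\infty$, $\log T\leq\rme^{2s}\leq\eta$ and
$n\geq\exp(s^{2}/\kappa)$. Fix $\delta\in(0,1/4)$ and put $x=\rme^{-(1-\delta)s}$.
Constants may depend on $\delta$.

\paragraph{Upper bound.}
Use Lemma~\ref{lem:sampler}(i) with $y=\rme^{-(2-\delta)s}\geq T^{-1/2}$. By
(\ref{eq:compare}) and (\ref{eq:mass}), $p\geq\exp(-(1-\delta/2)s^{2}/\kappa)$. On
$\{\|h\|>x\}$ we have $\eta(D-y)\geq c\eta x^{2}\geq c\rme^{2\delta s}$. Therefore
\begin{equation}\label{eq:outside}
\frac1n\sum_{i<n}\PP\big(\|\theta^{(i)}-\theta^{*}\|>x\big)
\leq\frac{1}{np}+\frac{\exp(-c\rme^{2\delta s})}{p}\leq\rme^{-cs^{2}}.
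\end{equation}
It follows that $\EE\|\bar\theta_{n}-\theta^{*}\|\leq x+2\rme^{-cs^{2}}\log T\leq2x$.

\paragraph{Lower bound.}
Let $k=\lceil(1+2\delta)s/\kappa\rceil$, and let $A$ be the set of filters in
$B(\theta^{*},x)$ of order larger than $k$. Here $\pi^{\sharp}=0$ and
$(1-\delta)(1+2\delta)\geq1+\delta/2$, so Lemma~\ref{lem:prior}(i) gives
\[
\pi_{T}(A)\leq C(5x)^{k}\leq\exp\big(-(1+\delta/3)s^{2}/\kappa\big).
\]
We claim that $\PP(\theta^{(i)}\in A)\leq\rme^{-cs^{2}}$ for all $i<n$. If
$s^{2}=\kappa\log n$, this follows from $\PP(\theta^{(i)}\in A)\leq n\pi_{T}(A)$. Otherwise
$\eta=\rme^{2s}\leq T^{1/2}$, so $\eta D\geq-1$ by (\ref{eq:compare}). We then use the
second form of Lemma~\ref{lem:sampler}(i) with $y=1/\eta$. By (\ref{eq:mass}),
$p\geq\exp(-(1+o(1))s^{2}/\kappa)$, and
$\PP(\theta^{(i)}\in A)\leq(1+\rme^{2})\pi_{T}(A)/p\leq\rme^{-cs^{2}}$.

By the claim and (\ref{eq:outside}), the expected fraction of time spent at orders larger
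than $k$ is at most $2\rme^{-cs^{2}}$. Hence
\[
\EE\|(\bar\theta_{n})_{>k}\|\leq2\rme^{-cs^{2}}\log T=o(\rho_{k}).
\]
With probability tending to one,
$\|\bar\theta_{n}-\theta^{*}\|\geq\rho_{k}/2=\exp(-(1+2\delta+o(1))s)$. As $\delta$ is
arbitrary, (\ref{eq:excess}) gives $s^{-1}\log\Delta(\bar\theta_{n})\to-2$.

\paragraph{The cost.}
Fix $\kappa_{1}\in(0,\kappa_{0})$ and take
$n=\lfloor\exp(\kappa_{1}^{2}\kappa^{-1}\log^{2}T)\rfloor$. For every sequence
$\eta\geq\log T$ we have $s\leq\kappa_{1}\log T$. By the lower bound and
(\ref{eq:necessary}), the inequality (\ref{eq:oracle}) fails with probability tending to
one. Letting $\kappa_{1}$ increase to $\kappa_{0}$ proves (\ref{eq:sharp}). The last
assertion follows from Theorem~\ref{th:MA}(ii). \qed

\subsection{Proof of Theorem~\ref{th:flat}}
The minimiser $\theta^{\circ}$ of $R$ on $\R^{d_{T}}$ is the $\Gamma$-orthogonal projection
of $\theta^{*}$, so it converges to $\theta^{*}$. On $\R^{d_{T}}$, the function
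$\Delta^{\circ}=R-R(\theta^{\circ})$ is even in $\theta-\theta^{\circ}$ and of order
$\varphi(\|\theta-\theta^{\circ}\|)$. Let $G^{\circ}$ be the probability measure
proportional to $\rme^{-\eta\Delta^{\circ}}\pi_{T}$. For $K\geq1$, integrating over
$B(\theta^{\circ},K^{-1/2})$ gives
\[
W:=\pi_{T}[\rme^{-\eta\Delta^{\circ}}]\geq T^{-C-\log(rK^{1/2})},\qquad
G^{\circ}(\|\theta-\theta^{\circ}\|>1)\leq T^{-cK}/W,
\]
with $c$ and $C$ independent of $K$. Fix $K$ so large that the last quantity is at most
$1/T$. The unit ball of $\R^{d_{T}}$ around $\theta^{\circ}$ lies in the support of
$\pi_{T}$, and $G^{\circ}$ is symmetric on it. So the mean of $G^{\circ}$ is within $2r/T$
of $\theta^{\circ}$. By (\ref{eq:compare}),
$\mathrm{d}G/\mathrm{d}G^{\circ}=1+O(\Lambda T^{-1/2})$ uniformly. Hence
$\|\hat\theta-\theta^{\circ}\|\leq\Lambda T^{-1/2}$ and
$\mathrm{d}G/\mathrm{d}\pi_{T}\leq2/W$.

The latter bound means that the chain regenerates at each step with probability
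$\beta=W/2$. Couple it with a stationary chain as in Step 2 of Section~\ref{sec:proofAR}.
The stationary average has mean square error at most $2r^{2}/(\beta n)$. The two averages
differ by at most $2r\min\{1,\tau/n\}$, where the first regeneration time $\tau$ has mean
$1/\beta$. Thus $\EE\|\bar\theta_{n}-\hat\theta\|^{2}\leq Cr^{2}/(\beta n)$, which is
$O(T^{-2})$ for $n\geq T^{2}/W$. Since $1/W$ is at most a power of $T$, Markov's
inequality completes the proof. \qed

\end{document}
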